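# RECURRENT STEP SIZES AND THE COMMON SOLUTIONS OF AN INFINITE VARIATIONAL INEQUALITY SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anchored relaxed extragradient method of Luo and Wang for an infinite system of variational inequalities. The space is uniformly convex and $q$-uniformly smooth, the operators are inverse-strongly accretive of order $q$, and a common solution is assumed to exist. Under standard conditions on the weights and upper bounds on the step sizes, we prove strong convergence when the step sizes return near each of their values within $o(\alpha_n^{-1/\kappa})$ iterations. Here $\alpha_n$ is the weight of the anchor, $\kappa=q/(q-1)$ is always allowed, and $\kappa=2$ is allowed in every $L_p$, $1<p<\infty$. For $\kappa=2$, an example in $\mathbb R^4$ shows that $o$ cannot be replaced by $O$. For $\kappa=2$, boundedly compact domains, and step sizes that follow a periodic Lipschitz curve with nonconstant second component at a speed decreasing to zero, we obtain a necessary and sufficient condition for convergence. We also show that the theorem of Luo and Wang is false as stated.

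**Keywords:** system of variational inequalities; Halpern iteration; inverse-strongly accretive mapping; common fixed point; recurrent step sizes.

**2020 AMS Subject Classification:** 47H06, 47H09, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $A$ map $C$ into that space. The variational inequality for $A$ asks for $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Its solutions are the fixed points of $P_C(I-\lambda A)$, whichever $\lambda>0$ is chosen. The step size of a projection method can therefore change at every iteration without changing the problem.

This is not so for systems. Let $C$ now lie in a smooth real Banach space $E$ with duality mapping $J$, and let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$. Given $A,B:C\to E$ and positive numbers $\lambda_n,\mu_n$, we look for one point $\tilde x\in C$ and points $\tilde y_n\in C$ such that, for every $n\geq 1$,

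$$
\begin{cases}
\langle\lambda_nA\tilde y_n+\tilde x-\tilde y_n,\,J(x-\tilde x)\rangle\ge0,&\forall x\in C,\\
\langle\mu_nB\tilde x+\tilde y_n-\tilde x,\,J(x-\tilde y_n)\rangle\ge0,&\forall x\in C.
\end{cases}\tag{1}
$$

Equivalently, $\tilde x$ is a common fixed point of the mappings

$$S_n=Q_C(I-\lambda_nA)Q_C(I-\mu_nB),\tag{2}$$

whose fixed point sets in general depend on $n$.

For one fixed pair of parameters, this system was studied in Hilbert spaces by Verma [2] and by Ceng, Wang and Yao [3]. Following the work of Aoyama, Iiduka and Takahashi [4] on a single inequality, it was treated in 2-uniformly smooth spaces by Qin, Cho and Kang [5]. For $q$-uniformly smooth spaces see, for example, Cai [6].

Luo and Wang [1] considered the infinite system together with a nonexpansive mapping $T:C\to C$. For $u,x_1\in C$ and $\delta\in(0,1)$, their method is

$$
\begin{cases}
y_n=Q_C(x_n-\mu_nBx_n),\\
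x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\big(\delta Tx_n+(1-\delta)Q_C(y_n-\lambda_nAy_n)\big).
\end{cases}\tag{3}
$$

They take $x_1=u$ and assert strong convergence to $Q_Fu$, where

$$F=F(T)\cap\bigcap_{n\ge1}F(S_n)\neq\varnothing .$$

Apart from upper and lower bounds, their only hypothesis on the step sizes is

$$\lambda_{n+1}-\lambda_n\to0,\qquad \mu_{n+1}-\mu_n\to0.\tag{C4}$$

The closest general results known to us concern Halpern's iteration for a sequence of nonexpansive mappings. They assume that the sequence is periodic (Bauschke [7]), that it converges with summable increments to a mapping with the right fixed point set (Aoyama, Kimura, Takahashi and Toyoda [8]), or that approximate fixed points of the $n$-th mapping are approximate common fixed points (the NST condition, see Aoyama and Toyoda [9]). All three assumptions can fail when the step sizes in (2) oscillate slowly; see Remark 3.4.

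In this paper we show that the step sizes in (3) need to *return quickly*, rather than to vary slowly.

* Theorem 3.1 proves convergence for operators that are inverse-strongly accretive of order $q$, under a recurrence condition (R) that allows unbounded return times. It does not need (C4), a positive lower bound on the step sizes, or $\liminf\beta_n>0$, all of which are assumed in [1].
* Theorem 3.2 gives a necessary condition in terms of the quadratic variation of a nonconstant sequence $\{\mu_n\}$, for step sizes bounded away from $0$ and $\infty$.
* Theorem 3.3 identifies the threshold when the step sizes follow a periodic curve. For example, let $\lambda_n=\mu_n$ be a sufficiently small multiple of $2+\sin n^c$ with $0<c<1$, and let $\alpha_n$ be of order $1/n$. Then (C4) always holds, but the method solves every consistent Hilbert space problem if and only if $c>1/2$.

Theorem 3.1 does not contain the statement in [1], because that statement is false for two separate reasons. First, (C4) is insufficient even in $\mathbb R^4$, by Theorem 3.2. Second, for $q<2$ the quadratic definition of inverse-strong accretivity used in [1] allows unbounded iterates with constant step sizes, by Example 3.5.

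Two ideas are borrowed. Bounding the motion in a long window by its length and its loss of distance comes from the analysis of quasi-cyclic methods; see Tseng [10]. The fact that projections can turn a vector with almost no loss of norm underlies the examples of Hundal [11] and of Kopecká and Paszkiewicz [12], and it also underlies Theorem 3.2.

## 2. Preliminaries

Throughout, $E$ is uniformly convex and $q$-uniformly smooth, where $1<q\le2$. Thus there is $K\ge1$ with

$$\tfrac12\big(\|x+y\|^q+\|x-y\|^q\big)\le\|x\|^q+\|Ky\|^q,\qquad x,y\in E.\tag{4}$$

The mapping $J$ is uniformly continuous on bounded sets. For $s>1$ put $J_sx=\|x\|^{s-2}Jx$, with $J_s0=0$, and

$$R_s(x,y)=\|x\|^s-\|y\|^s-s\langle x-y,J_sy\rangle\ge0,\qquad R=R_q.$$

If $\bar x=\sum_it_ix_i$ is a finite convex combination, then

$$\|\bar x\|^q=\sum_it_i\|x_i\|^q-\sum_it_iR(x_i,\bar x).\tag{5}$$

The set $C\subset E$ is nonempty, closed and convex, and it admits a sunny nonexpansive retraction $Q_C$. As is well known (see [4]), $Q_Cx$ is the unique $y\in C$ with $\langle x-y,J(v-y)\rangle\le0$ for all $v\in C$. Consequently, the $n$-th pair of inequalities in (1) holds exactly when $\tilde x=S_n\tilde x$ and $\tilde y_n=Q_C(\tilde x-\mu_nB\tilde x)$. It also follows that

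$$\big\langle (x-y)-(Q_Cx-Q_Cy),\,J(Q_Cx-Q_Cy)\big\rangle\ge0.\tag{6}$$

We call $A:C\to E$ *$\alpha$-inverse-strongly accretive of order $q$*, where $\alpha>0$, if

$$\langle Ax-Ay,J_q(x-y)\rangle\ge\alpha^{q-1}\|Ax-Ay\|^q,\qquad x,y\in C.\tag{7}$$

Up to normalization this is the notion used in [13], and for $q=2$ it is the definition in [1]. Such a mapping is $1/\alpha$-Lipschitz.

Let $c_q$ be the least constant with $R(x+y,x)\le c_q\|y\|^q$ for all $x,y\in E$. We use step sizes satisfying

$$\lambda_n,\mu_n>0,\qquad \sup_n\lambda_n<\alpha\Big(\frac q{c_q}\Big)^{\frac1{q-1}},\qquad \sup_n\mu_n<\beta\Big(\frac q{c_q}\Big)^{\frac1{q-1}}.\tag{8}$$

The first lemma shows that (8) covers the closed intervals allowed in [1], where $2K^q$ takes the place of $c_q$.

**Lemma 2.1.** *We have $c_q<2K^q$.*

**Proof.** Put $\psi(t)=R(x+ty,x)\ge0$ and $b=2K^q\|y\|^q$. By (4),

$$\psi(s+t)+\psi(s-t)-2\psi(s)\le b|t|^q.$$

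Taking $s=0$ gives $\psi(t)\le b|t|^q$. Taking $t=1-s$ then gives $\psi(1)\le b((1-s)^q+2s^q)$ for $0<s<1$. The last factor is less than $1$ for small $s$. ∎

Recall that $E$ is *$\kappa$-uniformly convex* if its modulus of convexity is bounded below by a positive multiple of $\varepsilon^\kappa$. We fix an exponent $\kappa\ge2$ and a mapping $\Phi$ in one of two ways:

$$\kappa=\frac q{q-1}\ \text{ and }\ \Phi=J_q,\qquad\text{or}\qquad E\text{ is $\kappa$-uniformly convex and }\Phi=I.\tag{9}$$

The first choice is always available. One may take $\kappa=2$ if $q=2$ or if $E$ is 2-uniformly convex. This covers every $L_p$, $1<p<\infty$, with $q=\min\{p,2\}$.

**Lemma 2.2** (Xu [14]). *For every $r>0$ there is a continuous strictly increasing function $g$ with $g(0)=0$ such that $R(x,y)\ge g(\|x-y\|)$ whenever $\|x\|,\|y\|\le r$. If $E$ is $\kappa$-uniformly convex, there is $c>0$ with $R_\kappa(x,y)\ge c\|x-y\|^\kappa$ for all $x,y\in E$.*

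**Lemma 2.3.** *For every $r>0$ there is $M$ such that*

$$\|\Phi x-\Phi y\|^\kappa\le M\,R(x,y)\qquad(\|x\|,\|y\|\le r).$$

*Moreover, on this ball $\|x-y\|\to0$ uniformly as $\|\Phi x-\Phi y\|\to0$.*

**Proof.** Let $\Phi=J_q$. For every $v\in E$,

$$0\le R(x+v,y)=R(x,y)+q\langle v,J_qx-J_qy\rangle+R(x+v,x).$$

Therefore

$$R(x,y)\ge\sup_{t\ge0}\big(qt\|J_qx-J_qy\|-c_qt^q\big),$$

and the supremum is a positive multiple of $\|J_qx-J_qy\|^{q/(q-1)}$. The second assertion follows from

$$g(\|x-y\|)\le R(x,y)+R(y,x)=q\langle x-y,J_qx-J_qy\rangle\le2qr\|J_qx-J_qy\|.$$

Let $\Phi=I$. For large $M'$, the function $M't^q-t^\kappa$ is convex and increasing on $[0,2r]$. Hence $M'\|x\|^q-\|x\|^\kappa$ is convex on the ball of radius $2r$. This gives $R_\kappa\le M'R$ on the ball of radius $r$, and Lemma 2.2 applies. The second assertion is trivial in this case. ∎

**Lemma 2.4.** *Let $A$ and $B$ be $\alpha$- and $\beta$-inverse-strongly accretive of order $q$, and assume (8). Then each $S_n$ is nonexpansive, and the following hold.*

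(a) *For every $r>0$ there is $M$ such that, for all $n$ and all $x,y\in C$ with $\|x-y\|\le r$,*

$$\|\Phi(x-y)-\Phi(S_nx-S_ny)\|^\kappa\le M\big(\|x-y\|^q-\|S_nx-S_ny\|^q\big).$$

(b) *For every bounded subset of $C$ there is $L$ such that, for all $m,k$ and all $x$ in that subset,*

$$\|S_mx-S_kx\|\le L\big(|\lambda_m-\lambda_k|+|\mu_m-\mu_k|\big).$$

**Proof.** Consider one of the four factors in (2). Let $d$ be the difference of two arguments and $d'$ the difference of their images. For the factor $Q_C$, (6) gives $\|d\|^q-\|d'\|^q\ge R(d,d')$. For $I-\lambda_nA$, (7) and (8) give

$$\|d\|^q-\|d'\|^q\ge\big(q(\alpha/\lambda_n)^{q-1}-c_q\big)\|d-d'\|^q\ge c\,R(d,d'),$$

with $c>0$ independent of $n$. The same holds for $I-\mu_nB$.

Thus each factor is nonexpansive. By Lemma 2.3, for $\|d\|\le r$ it satisfies

$$\|\Phi d-\Phi d'\|^\kappa\le M'(\|d\|^q-\|d'\|^q).$$

Adding the four inequalities and using the triangle inequality proves (a), with $M=4^{\kappa-1}M'$.

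Since $Q_C$ and $I-\lambda_mA$ are nonexpansive,

$$\|S_mx-S_kx\|\le|\mu_m-\mu_k|\,\|Bx\|+|\lambda_m-\lambda_k|\,\|AQ_C(x-\mu_kBx)\|.$$

This proves (b), because $A$ and $B$ are Lipschitz and the step sizes are bounded. ∎

The next lemma is standard.

**Lemma 2.5.** *Let $V_1,V_2,\dots$ be nonexpansive self-mappings of $C$ with common fixed point set $F\ne\varnothing$. Then there is a sunny nonexpansive retraction $Q_F$ of $C$ onto $F$. If $u\in C$ and $\{v_j\}\subset C$ is bounded with $v_j-V_kv_j\to0$ for every $k$, then*

$$\limsup_{j\to\infty}\langle u-Q_Fu,J(v_j-Q_Fu)\rangle\le0.$$

**Proof.** Since $E$ is strictly convex, $V=\sum_k2^{-k}V_k$ is nonexpansive with $F(V)=F$ (Bruck [15]). Since $E$ is uniformly smooth, the points $z_t=tu+(1-t)Vz_t$ converge strongly as $t\downarrow0$, and their limit defines $Q_Fu$ (Reich [16]). We have $v_j-Vv_j\to0$. Pairing

$$z_t-v_j=t(u-v_j)+(1-t)(Vz_t-v_j)$$

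with $J(z_t-v_j)$ gives

$$t\langle u-z_t,J(v_j-z_t)\rangle\le\|Vv_j-v_j\|\,\|z_t-v_j\|.$$

Divide by $t$, let $j\to\infty$, and then let $t\downarrow0$. ∎

An *interval* will be a nonempty finite set $H$ of consecutive positive integers, and $|H|$ is its cardinality. For a finite set $H$, its *weight* is

$$w(H)=\sum_{n\in H}\alpha_n.$$

We call $Z\subset\mathbb N$ *negligible* if $w(Z\cap H_j)\to0$ for every sequence of intervals with $\min H_j\to\infty$ and $\sup_jw(H_j)<\infty$. Subsets and finite unions of negligible sets are negligible.

**Lemma 2.6.** *Let $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$. Let $s_n\ge0$, let $\{b_n\}$ be bounded, and suppose that*

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nb_n.$$

*If $\{n:b_n>\eta\}$ is negligible for every $\eta>0$, then $s_n\to0$.*

**Proof.** Fix $\eta>0$. Put $Z=\{n:b_n>\eta\}$, $t_n=\max\{s_n-\eta,0\}$ and $M=\sup|b_n|$. Then

$$t_{n+1}\le(1-\alpha_n)t_n+M\alpha_n1_Z(n).$$

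Split $\mathbb N$ into consecutive intervals $H_j=[n_j,n_{j+1})$ with $1\le w(H_j)\le2$. We obtain

$$t_{n_{j+1}}\le e^{-1}t_{n_j}+Mw(Z\cap H_j),\qquad \max_{n\in H_j}t_n\le t_{n_j}+Mw(Z\cap H_j).$$

Hence $t_n\to0$. Since $\eta$ is arbitrary, $s_n\to0$. ∎

## 3. Main results

For $k\ge1$ and $\varepsilon>0$, call an index $m$ a *$(k,\varepsilon)$-visit* if $|\lambda_m-\lambda_k|+|\mu_m-\mu_k|<\varepsilon$. Put

$$N_n(k,\varepsilon)=1+\min\{|m-n|:m\text{ is a $(k,\varepsilon)$-visit}\}.$$

**Theorem 3.1.** *Let $E$ be a uniformly convex and $q$-uniformly smooth Banach space, and let $\kappa$ be as in (9). Let $C\subset E$ be nonempty, closed and convex, with a sunny nonexpansive retraction $Q_C$. Let $A,B:C\to E$ be $\alpha$- and $\beta$-inverse-strongly accretive of order $q$, and let the step sizes satisfy (8). Let $T:C\to C$ be nonexpansive, and assume that $F=F(T)\cap\bigcap_nF(S_n)\ne\varnothing$. Let $\delta\in(0,1)$, and suppose that $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy:*

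(C1) $\alpha_n+\beta_n+\gamma_n=1$;

(C2) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(C3′) $\limsup_n\beta_n<1$;

(R) $\lim_{n\to\infty}\alpha_nN_n(k,\varepsilon)^\kappa=0$ *for all $k\ge1$ and $\varepsilon>0$.*

*Then, for all $u,x_1\in C$, the sequence (3) converges strongly to $\tilde x=Q_Fu$. With $\tilde y_n=Q_C(\tilde x-\mu_nB\tilde x)$, the inequalities (1) hold for every $n$.*

Condition (R) requires no uniformity in $k$ or $\varepsilon$. It follows from (C2) when the step sizes are constant, periodic or almost periodic. It also follows from (C2) when a countable list of parameter pairs is scheduled by using the $i$-th pair at the odd multiples of $2^{i-1}$.

**Proof.** The point $z=Q_Fu$ exists by Lemmas 2.4 and 2.5. Also $\liminf\gamma_n>0$, by (C1), (C2) and (C3′).

**Step 1.** *The iterates are bounded.*

Since $T$ and $S_n$ are nonexpansive and fix $z$,

$$\|x_{n+1}-z\|\le\alpha_n\|u-z\|+(1-\alpha_n)\|x_n-z\|.\tag{10}$$

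Hence $x_n$, $Tx_n$ and $S_kx_n$ lie in the ball about $z$ of radius $\max\{\|u-z\|,\|x_1-z\|\}$. On this ball put

$$d(x,y)=\|\Phi(x-z)-\Phi(y-z)\|.$$

The function $d$ satisfies the triangle inequality. By Lemma 2.3, $\|x-y\|\to0$ uniformly as $d(x,y)\to0$.

**Step 2.** *Put*

$$D_n=d(x_n,S_nx_n)^\kappa+d(x_n,Tx_n)^\kappa+d(x_n,x_{n+1})^\kappa,\qquad D(H)=\sum_{n\in H}D_n.$$

*There is $M$ such that every interval $H$ satisfies*

$$D(H)\le M\big(1+w(H)\big).\tag{11}$$

Apply (5) to

$$x_{n+1}-z=\alpha_n(u-z)+\beta_n(x_n-z)+\gamma_n\delta(Tx_n-z)+\gamma_n(1-\delta)(S_nx_n-z).$$

After discarding nonpositive terms, we get

$$
\begin{aligned}
\|x_{n+1}-z\|^q\le{}&\|x_n-z\|^q+\alpha_n\|u-z\|^q\\
&-\gamma_n(1-\delta)\big(\|x_n-z\|^q-\|S_nx_n-z\|^q\big)\\
&-\gamma_n(1-\delta)R(S_nx_n-z,\,x_{n+1}-z)\\
&-\gamma_n\delta\,R(Tx_n-z,\,x_{n+1}-z).
\end{aligned}
$$

By Lemmas 2.4(a) and 2.3, for large $n$ the three subtracted terms are at least a fixed positive multiple of

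$$d(x_n,S_nx_n)^\kappa,\qquad d(S_nx_n,x_{n+1})^\kappa,\qquad d(Tx_n,x_{n+1})^\kappa,$$

respectively. By the triangle inequality, there is $c_0>0$ such that, for large $n$,

$$c_0D_n\le\|x_n-z\|^q-\|x_{n+1}-z\|^q+\alpha_n\|u-z\|^q.$$

Summing, and enlarging $M$ to absorb finitely many initial terms, proves (11).

**Step 3.** *For every $k$ and $\eta>0$ there are $\varepsilon,c>0$ with the following property. If an interval $H$ contains a $(k,\varepsilon)$-visit and*

$$|H|^{\kappa-1}D(H)\le c,\tag{12}$$

*then $\|x_n-S_kx_n\|\le\eta$ for all $n\in H$.*

Let $m\in H$ be such a visit, and let $n\in H$. Hölder's inequality gives

$$d(x_n,x_m)\le\sum_{i\in H}D_i^{1/\kappa}\le\big(|H|^{\kappa-1}D(H)\big)^{1/\kappa}\le c^{1/\kappa}.$$

Also $d(x_m,S_mx_m)\le c^{1/\kappa}$. By Lemma 2.4(b),

$$\|x_n-S_kx_n\|\le2\|x_n-x_m\|+\|x_m-S_mx_m\|+L\varepsilon.$$

By Step 1, the right side is at most $\eta$ when $c$ and $\varepsilon$ are small enough.

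**Step 4.** *For every $k$ and $\eta>0$, the sets*

$$Z_0=\{n:\|x_n-Tx_n\|+\|x_n-x_{n+1}\|>\eta\},\qquad Z_k=\{n:\|x_n-S_kx_n\|>\eta\}$$

*are negligible.*

On $Z_0$ the numbers $D_n$ have a lower bound $c_1>0$. Therefore

$$w(Z_0\cap H)\le c_1^{-1}D(H)\max_{n\in H}\alpha_n,$$

and $Z_0$ is negligible by (11) and (C2).

For $Z_k$, take $\varepsilon$ and $c$ from Step 3, and write $N_n=N_n(k,\varepsilon)$. There are infinitely many visits, since otherwise (R) would give $\alpha_n=o(n^{-\kappa})$, contrary to (C2). For each $n$ choose a nearest visit $m(n)$, and let $I_n$ be the interval with endpoints $n$ and $m(n)$. Then

$$|I_n|=N_n,\qquad \min I_n\to\infty,\qquad N_i=1+|i-m(n)|\quad(i\in I_n).$$

Given an interval $H$, define the interval $H^*=\bigcup_{n\in H}I_n$ and the number

$$\theta=\sup\{\alpha_iN_i^\kappa:i\ge\min H^*\}.$$

By (R), $\theta\to0$ as $\min H\to\infty$. For $n\in H$ we have $w(I_n)\le\theta\sum_{l\ge1}l^{-\kappa}\le2\theta$. Since $H^*$ is the union of $H$ and at most two of these intervals, $w(H^*)\le w(H)+4\theta$.

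Divide $Z_k\cap H$ into classes, according to the value of $m(n)$ and to whether $n\ge m(n)$ or $n<m(n)$. In each class select the element $n$ nearest to its visit. Within the class the numbers $N_i$ are distinct integers not smaller than $N_n$. The weight of the class is therefore at most

$$\theta\sum_{l\ge N_n}l^{-\kappa}\le2\theta N_n^{1-\kappa}\le\frac{2\theta}{c}D(I_n).$$

The last inequality holds because $n\in Z_k$, so that (12) must fail for $I_n$.

Each index belongs to at most two of the selected intervals. Indeed, a visit can belong only to the two intervals attached to it. Any other index can belong only to the interval extending to the right of the preceding visit and the interval extending to the left of the next visit. Summing over the classes and using (11), we obtain

$$w(Z_k\cap H)\le\frac{4\theta}{c}D(H^*)\le\frac{4M\theta}{c}\big(1+w(H)+4\theta\big).$$

Thus $Z_k$ is negligible.

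**Step 5.** *The iterates converge to $z$.*

Put $b_n=2\langle u-z,J(x_{n+1}-z)\rangle$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ yields

$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+\alpha_nb_n.$$

Let $\eta>0$. There is an integer $l$ such that $b_n\le\eta$ whenever

$$\|x_n-Tx_n\|+\|x_n-x_{n+1}\|\le1/l\qquad\text{and}\qquad\max_{k\le l}\|x_n-S_kx_n\|\le1/l.$$

Otherwise, choosing a violating index $n_l$ for each $l$, we would obtain points $x_{n_l+1}$ contradicting Lemma 2.5. By Step 4, the set $\{n:b_n>\eta\}$ is therefore negligible, and Lemma 2.6 gives $x_n\to z$. Finally, (1) holds because $z\in F(S_n)$ for every $n$. ∎

We next show that a nonconstant sequence $\{\mu_n\}$ must vary quickly. The operators in the example are constant, so they satisfy (7) for every $q$ and every $\alpha$.

**Theorem 3.2.** *Let $0<a<a'$. There are a compact convex set $C$ in the Euclidean space $\mathbb R^4$, constant mappings $A,B$, and a point $u\in C$ with the following property. Let $T=I$, $x_1=u$ and $\lambda_n,\mu_n\in[a,a']$, where $\{\mu_n\}$ is not constant. Assume (C1), (C2) and (C3′). Then $F$ consists of one point. If the sequence (3) converges to this point, then*

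$$\sum_{n\in H_j}(\mu_{n+1}-\mu_n)^2\to\infty\tag{13}$$

*for every sequence of intervals with $\min H_j\to\infty$ and $\inf_jw(H_j)>0$.*

**Proof.** **Step 1.** *Construction of the data.*

Write points of $\mathbb R^4$ as $(s,t,v)$ with $v=(\xi,\eta)\in\mathbb R^2$, and let $\mathbb D$ be the closed unit disc. On $[0,1]\times\mathbb D$ define

$$f(s,v)=162s^2+p^2(8+\xi^2),\qquad p=\eta-s\xi.$$

Then $0\le f\le180$. To see that $f$ is convex, differentiate twice along a line. With $X=p\xi'$, and since $p''=-2s'\xi'$,

$$
\begin{aligned}
f''&=324s'^2+2(8+\xi^2)p'^2-4(8+\xi^2)s'X+8\xi p'X+2X^2\\
&\ge(4|p'|-|X|)^2+(|X|-18|s'|)^2\ge0.
\end{aligned}
$$

Put $b=201/a$ and

$$C=\{(s,t,v):0\le s\le1,\ v\in\mathbb D,\ f(s,v)\le t\le200\},$$

$$A\equiv(-b,-b,0),\qquad B\equiv(0,b,0).$$

Here $Q_C$ is the metric projection. For $y=(s,t,v)\in C$ and $\lambda\ge a$, the point of $[0,1]\times[0,200]\times\mathbb D$ nearest to $y-\lambda Ay$ is $(1,200,v)$. This point belongs to $C$, so it equals $Q_C(y-\lambda Ay)$.

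Thus each $S_n$ maps $C$ into the face $\{(1,200,v):v\in\mathbb D\}$, which we identify with $\mathbb D$. On this face $S_n=G_{\mu_n}$, where $G_\mu v$ is the $v$-component of

$$Q_C(1,-\tau,v),\qquad\tau=\mu b-200\ge1.$$

We take $u=(1,0)\in\mathbb D$.

**Step 2.** *The fixed point set of $G_\mu$ is a diameter of $\mathbb D$ that turns with $\mu$.*

Define $\sigma=\sigma(\mu)\in(0,1)$ by

$$\tau=\frac{1-\sigma}{324\sigma}-162\sigma^2.$$

The right side decreases from $+\infty$ to $-162$, with derivative at most $-1/324$. Hence $\sigma(\mu)$ is well defined, strictly decreasing and Lipschitz. Let $\ell_\mu$ be the line $\eta=\sigma\xi$.

For $\bar v\in\ell_\mu\cap\mathbb D$ we have $\nabla f(\sigma,\bar v)=(324\sigma,0)$. Therefore

$$(1,-\tau,\bar v)-(\sigma,162\sigma^2,\bar v)=(162\sigma^2+\tau)(324\sigma,-1,0)$$

is an outer normal to $C$ at $(\sigma,162\sigma^2,\bar v)$, and

$$Q_C(1,-\tau,\bar v)=(\sigma,162\sigma^2,\bar v).\tag{14}$$

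So $G_\mu\bar v=\bar v$. Since metric projections are firmly nonexpansive,

$$\|G_\mu v-\bar v\|^2+\|G_\mu v-v\|^2\le\|v-\bar v\|^2\qquad(v\in\mathbb D,\ \bar v\in\ell_\mu\cap\mathbb D).\tag{15}$$

We claim that there is $r_0\in(0,1/2]$ such that

$$\operatorname{dist}(v,\ell_\mu)\le3\|v-G_\mu v\|\qquad(\|v\|\le r_0,\ a\le\mu\le a').\tag{16}$$

Write $Q_C(1,-\tau,v)=(\hat s,\hat t,\hat v)$ with $\hat v=(\hat\xi,\hat\eta)$. By (14), this point is within $\|v\|$ of $(\sigma,162\sigma^2,0)$, and $\sigma$ ranges over a compact subset of $(0,1)$. For small $r_0$ we therefore have $0<\hat s<1$, $\hat t<200$ and $\|\hat v\|\le1/2$. Only the constraint $f\le t$ can be active, so the optimality condition for the projection gives

$$v-\hat v=(\hat t+\tau)\nabla_vf(\hat s,\hat v).$$

Its $\eta$-component shows that $\|v-\hat v\|\ge16|\hat\eta-\hat s\hat\xi|$.

Next, apply (14) with $\bar v$ the orthogonal projection of $v$ onto $\ell_\mu$. Since $Q_C$ is nonexpansive, $|\hat s-\sigma|\le\operatorname{dist}(v,\ell_\mu)$. Hence

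$$\operatorname{dist}(v,\ell_\mu)\le\|v-\hat v\|+|\hat\eta-\sigma\hat\xi|\le\tfrac{17}{16}\|v-\hat v\|+\tfrac12\operatorname{dist}(v,\ell_\mu),$$

which proves (16).

The mapping $G_\mu$ is nonexpansive, so its fixed point set is convex. This set contains $0$, and (14) and (16) show that it equals $\ell_\mu\cap\mathbb D$. Since $\{\mu_n\}$ is not constant, $F=\{0\}$.

**Step 3.** *Convergence to $0$ implies (13).*

With $\rho_n=(1-\delta)\gamma_n$, the iteration on $\mathbb D$ is

$$v_{n+1}=\alpha_nu+(1-\alpha_n-\rho_n)v_n+\rho_nG_{\mu_n}v_n,\tag{17}$$

and $\liminf\rho_n>0$. Suppose that $v_n\to0$, and let $H_j$ be as in the statement. By shortening these intervals, we may assume that $w(H_j)$ is also bounded above.

Put $p_n=\operatorname{dist}(v_n,\ell_{\mu_n})$. By (15) with $\bar v=0$ and by (16), for large $n$,

$$\|v_{n+1}\|^2\le\|v_n\|^2-\tfrac19\rho_np_n^2+2\alpha_n\|v_{n+1}\|.$$

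Summation gives

$$\sum_{n\in H_j}p_{n+1}^2\to0.\tag{18}$$

Let $e_n$ be the unit vector of $\ell_{\mu_n}$ with positive first coordinate. Then $\|u-e_n\|^2\le2-\sqrt2<3/5$, while $\|v_n-e_n\|\to1$. By (15) and convexity, for large $n$,

$$\|v_{n+1}-e_n\|^2\le\alpha_n\|u-e_n\|^2+(1-\alpha_n)\|v_n-e_n\|^2\le\|v_n-e_n\|^2-\tfrac13\alpha_n.$$

Put $d_n=\|e_{n+1}-e_n\|$. Since $\langle e_{n+1},e_n-e_{n+1}\rangle=-d_n^2/2$, decomposing $v_{n+1}$ along $e_{n+1}$ and its orthogonal complement gives

$$\|v_{n+1}-e_{n+1}\|^2-\|v_{n+1}-e_n\|^2=2\langle v_{n+1},e_n-e_{n+1}\rangle\le2p_{n+1}d_n+\|v_{n+1}\|d_n^2.$$

Add the last two estimates and sum over $H_j$. By (18) and the Cauchy–Schwarz inequality,

$$\tfrac13w(H_j)\le o(1)+o(1)\Big(\sum_{n\in H_j}d_n^2\Big)^{1/2}+o(1)\sum_{n\in H_j}d_n^2.$$

The left side is bounded away from zero, so $\sum_{n\in H_j}d_n^2\to\infty$. Since $d_n$ is at most a constant multiple of $|\mu_{n+1}-\mu_n|$, (13) follows. ∎

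In particular, every nonconstant monotone sequence $\lambda_n=\mu_n$ in $[a,a']$ gives a counterexample to [1, Theorem 3.1] with $q=2$.

We now consider step sizes of the form

$$(\lambda_n,\mu_n)=\varphi(t_n),\qquad t_n\uparrow\infty,\qquad h_n=t_{n+1}-t_n\downarrow0,\tag{19}$$

where $\varphi:\mathbb R\to(0,\infty)^2$ is periodic and Lipschitz, and its second component is not constant. These step sizes satisfy (C4). By Lemma 2.4(b), a point of $F$ then solves the system for every parameter pair on the curve $\varphi$.

By *admissible data* we mean $E,C,A,B,T,u,x_1$ satisfying the hypotheses of Theorem 3.1 other than (R), with $\kappa=2$.

**Theorem 3.3.** *Let $\delta\in(0,1)$, and assume (19), (C1), (C2) and (C3′).*

(i) *If $\alpha_n/h_n^2\to0$, then $x_n\to Q_Fu$ for all admissible data. If $\liminf\alpha_n/h_n^2>0$, then $\{x_n\}$ diverges for some admissible data in $\mathbb R^4$.*

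(ii) *We have $x_n\to Q_Fu$ for all admissible data with $C$ boundedly compact if and only if*

$$\sum_{n\in H_j}h_n^2\to\infty\quad\text{for all intervals }H_j\text{ with }\min H_j\to\infty\text{ and }\inf_jw(H_j)>0.\tag{20}$$

(iii) *If $\alpha_n\asymp n^{-b}$ and $t_n=n^c$, where $0<b\le1$ and $0<c<1$, then $x_n\to Q_Fu$ for all admissible data if and only if $c>1-b/2$.*

**Proof.** Let $\omega>0$ be a period of $\varphi$.

**Step 1.** *If $\alpha_n/h_n^2\to0$, then (R) holds with $\kappa=2$.*

For large $n$, let $m$ be the largest index with $t_m\le t_n-\omega$. Then $m\to\infty$ as $n\to\infty$, and $n-m\le\omega/h_n+1$. The points $t_m,\dots,t_n$ are $h_m$-dense in a full period. Hence, for fixed $k$ and $\varepsilon$ and all large $n$,

$$N_n(k,\varepsilon)\le\omega/h_n+2.\tag{21}$$

This gives (R), so Theorem 3.1 proves the first assertion of (i).

**Step 2.** *If (20) fails, then the iteration diverges for the data of Theorem 3.2.*

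Since $\varphi$ is Lipschitz, (13) also fails, so $v_n\not\to0$. Suppose that $v_n\to v$. Then (17) gives $G_{\mu_n}v-v\to0$. Every $\mu_k$ is a cluster point of $\{\mu_n\}$, so $v\in F=\{0\}$, a contradiction.

This proves necessity in (ii). If $\liminf\alpha_n/h_n^2>0$, then (20) fails for intervals with $1\le w(H_j)\le2$, which completes (i). Assertion (iii) follows from (i), because $h_n\asymp n^{c-1}$.

**Step 3.** *If (20) holds and $C$ is boundedly compact, then $x_n\to Q_Fu$.*

Steps 1–3 in the proof of Theorem 3.1 do not use (R), and we keep their notation. For large $i$, define the interval

$$W_i=\{n:i\omega\le t_n<(i+1)\omega\},\qquad n_i=\min W_i.$$

For fixed $k$ and $\varepsilon$, it contains a $(k,\varepsilon)$-visit once $i$ is large. Since $h_n$ is nonincreasing, $|W_{i-1}|\le(\omega+h_1)/h_{n_i}$, and

$$\sum_{n\in W_i}h_n^2\le(\omega+h_1)h_{n_i}\le\frac{(\omega+h_1)^2}{|W_{i-1}|}.$$

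Thus every interval $H$ with large minimum satisfies

$$\sum_{n\in H}h_n^2\le(\omega+h_1)^2\Big(2+\sum_{W_i\subset H}\frac1{|W_i|}\Big).\tag{22}$$

Fix $\eta>0$. For large $n$, let $H_n$ be the shortest interval ending at $n$ with $w(H_n)\ge\eta$. By (C2), $\min H_n\to\infty$ and $w(H_n)\to\eta$. By (20) and (22),

$$\sum_{W_i\subset H_n}|W_i|^{-1}\to\infty,$$

whereas $\sum_{W_i\subset H_n}D(W_i)$ is bounded by (11). We can therefore choose $W_{i(n)}\subset H_n$ with $|W_{i(n)}|\,D(W_{i(n)})\to0$.

Pick $m_n\in W_{i(n)}$. Since $D_{m_n}\to0$, we have $x_{m_n}-Tx_{m_n}\to0$. Step 3 of Theorem 3.1 gives $x_{m_n}-S_kx_{m_n}\to0$ for every $k$. By bounded compactness, there are $z_n\in F$ with $\|x_{m_n}-z_n\|\to0$. Inequality (10) holds for every point of $F$, so

$$\|x_n-z_n\|\le\|x_{m_n}-z_n\|+w(H_n)\|u-z_n\|.$$

Hence $\limsup_n\operatorname{dist}(x_n,F)\le\eta\sup_m\|u-x_m\|$. Since $\eta$ is arbitrary, $\operatorname{dist}(x_n,F)\to0$.

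It follows that $x_n-Tx_n\to0$, $\sup_k\|x_n-S_kx_n\|\to0$ and $x_{n+1}-x_n\to0$. The sets in Step 4 of Theorem 3.1 are thus finite, and Step 5 of that proof gives $x_n\to Q_Fu$. ∎

**Remark 3.4.** (a) By (21) and the case $c=1-b/2$ of Theorem 3.3(iii), condition (R) with $\kappa=2$ cannot be weakened to boundedness of $\alpha_nN_n(k,\varepsilon)^2$.

(b) For the data of Theorem 3.2 and the step sizes (19), the unit vectors $e_n$ satisfy

$$S_ne_n=e_n,\qquad e_{n+1}-e_n\to0,\qquad\operatorname{dist}(e_n,F)=1.$$

Since $C$ is compact, the NST condition of [9] fails. The sequence $\{S_n\}$ is also neither periodic nor convergent, so [7] and [8] do not apply. Nevertheless, the iteration converges to the common solution whenever (20) holds.

(c) For general $\kappa$, (21) and Theorem 3.1 show that $\alpha_n=o(h_n^\kappa)$ is sufficient. We do not know whether the exponent is optimal when $\kappa>2$, or whether bounded compactness can be removed from Theorem 3.3(ii).

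Finally, we explain why the order in (7) matters. In [1] it is assumed only that

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2.\tag{23}$$

The first step of the proof there passes from (23) to (7) through $\|x-y\|^{q-2}\ge(\alpha\|Ax-Ay\|)^{q-2}$. For $q<2$ this inequality goes the wrong way, and smaller constant step sizes do not repair the conclusion.

**Example 3.5.** *Let $1<q<2$ and $\alpha,\beta,\lambda,\mu>0$. On $C=E=\ell_q^2$ there are linear mappings $A,B$, satisfying (23) with constants $\alpha,\beta$, and a point $u=x_1$ with the following property. For $T=I$, $\lambda_n\equiv\lambda$ and $\mu_n\equiv\mu$, we have $0\in F$, but the sequence (3) is unbounded whenever (C1), (C2) and (C3′) hold.*

**Proof.** We use the isometric norm $\|(\xi,\eta)\|^q=|\xi|^q+m|\eta|^q$, where $m\in(0,1/2]$ will be chosen later. Put $\varepsilon=m^{2/q}$ and

$$U(\xi,\eta)=\big(m((q-1)\xi-q\eta),\ \eta\big),\qquad V(\xi,\eta)=\big(m\xi,\ (q-1)\eta-q\xi\big).$$

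For a unit vector $x=(\xi,\eta)$, Young's inequality gives

$$
\begin{aligned}
\langle Ux,Jx\rangle&=m\big((q-1)|\xi|^q-q\eta|\xi|^{q-1}\operatorname{sgn}\xi+|\eta|^q\big)\ge0,\\
\langle Vx,Jx\rangle&=m\big(|\xi|^q-q\xi|\eta|^{q-1}\operatorname{sgn}\eta+(q-1)|\eta|^q\big)\ge0.
\end{aligned}
$$

Since $|\xi|\le1$, both expressions are at least $\frac{q-1}2m|\eta|^q$ when $|\eta|\ge\eta_0$, for some $\eta_0\ge1$ depending only on $q$. Moreover,

$$\|Ux\|,\|Vx\|\le3m^{1/q}(1+|\eta|),\qquad(m^{1/q}|\eta|)^2\le m|\eta|^q.$$

Considering $|\eta|<\eta_0$ and $|\eta|\ge\eta_0$ separately, we find $L$, depending only on $q$, such that

$$\|Wx\|^2\le L\langle Wx,Jx\rangle\qquad\text{for }W=U+\varepsilon I\text{ and }W=V+\varepsilon I.$$

By homogeneity this holds for all $x$. Set

$$t=\min\Big\{\frac14,\frac\lambda{L\alpha},\frac\mu{L\beta}\Big\},\qquad A=\frac t\lambda(V+\varepsilon I),\qquad B=\frac t\mu(U+\varepsilon I).$$

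Then $A$ and $B$ satisfy (23) with the required constants, and $t$ does not depend on $m$. With $b=1-t\varepsilon\in[3/4,1]$, every $S_n$ equals

$$S=(bI-tV)(bI-tU).$$

Both factors have nonnegative entries, and

$$S(1,1)=b^2(1,1)+t^2(-m^2,\ q-1+qm).$$

The first coordinate of $S(0,1)$ is at most $tmq\le1/4$, and its second coordinate is at least $(b-t)^2\ge1/4$. Hence $S$ preserves the cone $\{0\le\xi\le\eta\}$.

The functional $\psi(\xi,\eta)=\xi+m\eta$ satisfies $\psi(Vx)=-\psi(Ux)=m(q-1)(\eta-\xi)$. On the cone, therefore,

$$\psi(VUx)=m(q-1)\big(\eta+mq\eta-m(q-1)\xi\big)\ge m(q-1)\psi(x).$$

Consequently, on the cone,

$$\psi(Sx)=b^2\psi(x)+t^2\psi(VUx)\ge(1+g)\psi(x),\qquad g=(q-1)t^2m-2tm^{2/q}.$$

Since $2/q>1$, we can choose $m$ so small that $g>0$. For $u=x_1=(1,1)$, the iterates stay in the cone and

$$\psi(x_{n+1})\ge\alpha_n\psi(u)+\big(1-\alpha_n+\gamma_n(1-\delta)g\big)\psi(x_n).$$

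Thus $\psi(x_n)\ge\psi(u)>0$ for all $n$. Since $\alpha_n\to0$ and $\liminf\gamma_n>0$, it follows that $\psi(x_n)\to\infty$. ∎

## References

[1] H. Luo, Y. Wang, Iterative approximation for the common solutions of a infinite variational inequality system for inverse-strongly accretive mappings, J. Math. Comput. Sci. 2 (2012), 1660–1670.

[2] R. U. Verma, On a new system of nonlinear variational inequalities and associated iterative algorithms, Math. Sci. Res. Hot-Line 3 (1999), no. 8, 65–68.

[3] L. C. Ceng, C. Y. Wang, J. C. Yao, Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities, Math. Methods Oper. Res. 67 (2008), 375–390.

[4] K. Aoyama, H. Iiduka, W. Takahashi, Weak convergence of an iterative sequence for accretive operators in Banach spaces, Fixed Point Theory Appl. 2006, Article ID 35390.

[5] X. Qin, S. Y. Cho, S. M. Kang, Convergence of an iterative algorithm for systems of variational inequalities and nonexpansive mappings with applications, J. Comput. Appl. Math. 233 (2009), 231–240.

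[6] G. Cai, Viscosity iterative algorithm for variational inequality problems and fixed point problems in a real $q$-uniformly smooth Banach space, Fixed Point Theory Appl. 2015, Article 67.

[7] H. H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, J. Math. Anal. Appl. 202 (1996), 150–159.

[8] K. Aoyama, Y. Kimura, W. Takahashi, M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, Nonlinear Anal. 67 (2007), 2350–2360.

[9] K. Aoyama, M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, arXiv:1804.10757.

[10] P. Tseng, On the convergence of the products of firmly nonexpansive mappings, SIAM J. Optim. 2 (1992), 425–434.

[11] H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.

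[12] E. Kopecká, A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017), 271–286.

[13] G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, Abstr. Appl. Anal. 2012, Article ID 109236.

[14] H. K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127–1138.

[15] R. E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973), 251–262.

[16] S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980), 287–292.
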